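# How wrong can a mesoscopic population equation be? Parameter-free bounds on Gaussian fluctuations in integrate-and-fire networks driven above reset

Claude

*Autonomous unpublished manuscript*

## Abstract

The mesoscopic population equation of Schwalger, Deger and Gerstner replaces the spiking noise of a population by one noise source and a history-dependent correction term. Its accuracy has been assessed by simulation. Here we ask how large its error can be. We consider fully connected populations of non-adapting leaky integrate-and-fire neurons with exponential escape noise, started from a synchronous state, in the limit of large populations on a fixed time interval. If the macroscopic drive never falls below the reset potential, the mesoscopic variance of every linear statistic of the activities lies between 1/2 and 8 times the true variance. These constants do not depend on the neurons, the couplings, the stimulus or the length of the interval. For stationary linear-noise spectra they improve to 0.71 and 4/3, and 4/3 is optimal among log-concave interspike-interval densities. The bounds rest on total positivity of the interval densities. Without it the error is unbounded in both directions, even for hazard rates that increase with age.

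## Author Summary

Population equations are used in place of spiking networks precisely when the network is too costly to simulate. It is therefore important to know whether such an equation can fail badly in a situation where it has not been tested. We prove that, for large populations of a standard neuron model driven above reset, one established equation cannot misjudge the size of typical fluctuations by more than a fixed factor. Standard deviations are correct to within 16% in stationary states, and to within a factor of three during transients and oscillations. The main reason is that neurons which fired earlier also tend to fire again earlier.

## Introduction

An infinite population of neurons with refractoriness obeys a deterministic integral equation [1,2]. Schwalger, Deger and Gerstner [3] extended this equation to finite populations. In their model, spikes are drawn at random from an expected rate, so the density of last spike times loses its normalization. The missing or excess mass is assigned a single effective firing rate $\Lambda(t)$, chosen by a least-squares argument. The resulting equation agrees well with network simulations [3,4].

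This agreement needs an explanation. The correction term is of order $N^{-1/2}$, like the fluctuations it is meant to describe. An error in that term therefore does not become relatively smaller as the population grows. Recurrent connections can also amplify particular temporal patterns of the noise, possibly those that the approximation treats worst.

Earlier work does not settle the matter. The Gaussian fluctuations of the microscopic network are well understood [5–7], with a rigorous limit theorem for age-dependent Hawkes processes [8]. Schmutz, Löcherbach and Schwalger [9] proved well-posedness and stability of the mesoscopic equation with constant $\Lambda$, and explained the role of the total mass. Vinci, Benzi and Mattia [10] fitted a Markovian noise to the stationary renewal spectrum and conjectured that it remains valid out of equilibrium. We know of no bound on the error of the original equation that is uniform over couplings and inputs.

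Here we prove such a bound for large populations of non-adapting integrate-and-fire neurons driven above reset. In Results we first reduce the comparison of two networks to a comparison of two covariance functions per population. We then state a general inequality between these functions and sharpen it for stationary states. Limitations are collected in the Discussion, and the proofs are in Methods.

## Results

### Two models of the same network

We consider $M$ populations of sizes $N^\alpha$, where $N^\alpha/N$ has a positive limit as $N\to\infty$. All parameters may depend on the population, and we drop the label $\alpha$ where possible. The activity $A_N$ is the sum of the spike trains of a population divided by its size. Following the initialization suggested in [3], every neuron fires at time $0$, so $A_N$ has a unit atom there.

**Microscopic model.** A neuron with last spike at time $s$ is silent until $s+t_{\rm ref}$, where $t_{\rm ref}>0$. Afterwards it fires with hazard rate

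$$\lambda(t|s)=c\,e^{(u(t,s)-u_{\rm th})/\Delta_u},\qquad \tau_{\rm m}\partial_tu=-u+I(t),\qquad u(s+t_{\rm ref},s)=u_{\rm r}. \tag{1}$$

The drive is

$$I^\alpha(t)=\mu^\alpha(t)+\tau_{\rm m}^\alpha\sum_\beta J^{\alpha\beta}(\epsilon^{\alpha\beta}*A_N^\beta)(t). \tag{2}$$

The stimuli $\mu^\alpha$ are bounded and measurable, and the couplings $J^{\alpha\beta}$ are arbitrary real numbers. The synaptic kernels are causal, right-continuous and of bounded variation, which allows delays. We write

$$S(t|s)=e^{-\int_0^t\lambda(r|s)dr},\qquad F=1-S,\qquad P=\lambda S,$$

with $\lambda(t|s)=0$ for all $t<s+t_{\rm ref}$. From now on, a subscript $N$ marks quantities computed from $A_N$.

**Mesoscopic model.** Each population emits spikes with conditional intensity $N^\alpha\max(\bar A,0)$, where [3]

$$\bar A(t)=\int P_N(t|s)A_N(ds)+\Lambda_N(t)\bigl(1-\mathcal M_N(t)\bigr), \tag{3}$$

$$\mathcal M_N(t)=\int S_N(t|s)A_N(ds),\qquad \Lambda_N(t)=\frac{\int\lambda_NF_NS_N\,A_N(ds)}{\int F_NS_N\,A_N(ds)}.$$

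The integrals run over the past, and $0/0=0$. The weight $F_NS_NA_N$ is the explicit solution of the equation for the variance function $v$ in [3]. We call $\mathcal M_N$ the mass.

**Macroscopic limit.** Both models converge to the solution $A(ds)=\delta_0(ds)+A(s)ds$ of

$$A(t)=\int P(t|s)A(ds), \tag{4}$$

whose mass is identically one. Quantities without a subscript refer to this solution.

### The models differ in one noise source per population

Fix $T>0$ and functions $\psi^\alpha$ of bounded variation. By a linear statistic we mean

$$Z_N=\sqrt N\sum_\alpha\int_0^T\psi^\alpha(t)\,(A_N^\alpha-A^\alpha)(dt).$$

Examples are spike counts, Fourier coefficients, synaptic currents, and linear combinations of these across populations. For $t\le t'$ define the symmetric kernels

$$K(t,t')=\int F(t|s)S(t'|s)A(ds),\qquad V(t)=K(t,t), \tag{5}$$

$$K_0(t,t')=\sqrt{V(t)V(t')}\,\exp\Bigl(-\frac12\int_t^{t'}\frac{A(r)}{V(r)}dr\Bigr), \tag{6}$$

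with $K_0=0$ if $V$ vanishes somewhere on $[t,t']$.

**Theorem 1.** *In both models $Z_N$ converges in law to a centered Gaussian variable. There are finite signed measures $\eta^\alpha$ on $[0,T]$, the same for both models, such that the limiting variances are*

$$\sigma_{\rm mic}^2=\sum_\alpha\iint K^\alpha\,d\eta^\alpha d\eta^\alpha,\qquad \sigma_{\rm mes}^2=\sum_\alpha\iint K_0^\alpha\,d\eta^\alpha d\eta^\alpha .$$

The kernels $K$ and $K_0$ are the limiting covariances of the rescaled mass in the two models. The microscopic one is an integrated form of the colored noise found in [6]. The mesoscopic one belongs to a Markov process with exactly the same variance $V(t)$. The least-squares choice of $\Lambda$ thus gives the correct variance of the mass at every instant, but in general the wrong temporal correlations.

All feedback of fluctuations through the network is contained in the measures $\eta^\alpha$. These may oscillate in a complicated way, so we need a comparison that holds for all signed measures.

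### The error is bounded uniformly in coupling, input and time

We write $K\preceq K'$ if $\iint K\,d\eta\,d\eta\le\iint K'd\eta\,d\eta$ for every finite signed measure $\eta$. A family of densities is *totally positive of order two* (TP2) if

$$P_s(t)P_{s'}(t')\ge P_s(t')P_{s'}(t)\qquad\text{for } s<s',\ t<t'.$$

For neurons, this says that a later last spike makes the next spike later in the likelihood-ratio order.

**Theorem 2.** *Let $(P_s)$ be a jointly measurable TP2 family of probability densities on an interval, and let $\pi$ be a finite measure on the real index $s$. Define $K$ and $K_0$ by (5) and (6), with $\pi(ds)$ in place of $A(ds)$ and with $A(t)=\int P_s(t)\pi(ds)$. Then*

$$\tfrac12K\preceq K_0\preceq8K .$$

The neurons (1) are TP2 whenever $I\ge u_{\rm r}$. A neuron that fired earlier then has the higher voltage, and the difference between two voltages decays monotonically whatever the input does. This gives our main result.

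**Corollary.** *If the macroscopic drive satisfies $I^\alpha(t)\ge u_{\rm r}^\alpha$ on $[0,T]$ in every population, then every linear statistic satisfies*

$$\tfrac12\,\sigma_{\rm mic}^2\le\sigma_{\rm mes}^2\le8\,\sigma_{\rm mic}^2 .$$

No stability or slow variation is assumed. The bound covers synchronous volleys and limit cycles. It also covers unstable trajectories, along which both variances may grow exponentially with $T$.

### Stationary spectra are accurate to within one third

Consider a stationary state with rate $A_0$ and interspike-interval density $P$. Let $\xi,\xi'$ be independent intervals, and let

$$g=\mathrm E|\xi-\xi'|=2\int FS$$

be their Gini mean difference. With $A(ds)=A_0\,ds$ on the whole line, (5) gives $V=A_0g/2$. Since $\int\lambda FS=\int PF=1/2$, the effective rate has a simple meaning:

$$\Lambda=1/g .$$

The Fourier transforms of the two kernels are

$$\tilde K(\omega)=A_0\frac{1-|\tilde P(\omega)|^2}{\omega^2},\qquad \tilde K_0(\omega)=\frac{A_0\,g^2}{1+g^2\omega^2}. \tag{7}$$

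**Theorem 3.** *If $P$ is log-concave, the ratio $R=\tilde K_0/\tilde K$ satisfies*

$$\frac{\pi^2}{\pi^2+4}\le R(\omega)\le\frac43\qquad\text{for all }\omega .$$

*The upper bound is attained at $\omega=0$ by uniformly distributed intervals.*

For a constant drive $I\ge u_{\rm r}$, the voltage in (1) is a concave nondecreasing function of the age after the refractory period. Hence $\log P=\log\lambda-\int\lambda$ is concave, and the theorem applies.

In the linear-noise approximation around a stable stationary state, the activities are obtained from the masses by one transfer matrix $\mathbf H(\omega)$, common to both models (see (8) below). The microscopic cross-spectral matrix is $\mathbf C_{\rm mic}=\mathbf H\,{\rm diag}(\tilde K^\alpha/N^\alpha)\mathbf H^*$, and $\mathbf C_{\rm mes}$ is the same expression with $\tilde K_0^\alpha$. Theorem 3 therefore gives

$$0.71\,\mathbf C_{\rm mic}(\omega)\preceq\mathbf C_{\rm mes}(\omega)\preceq\tfrac43\,\mathbf C_{\rm mic}(\omega)$$

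in the order of Hermitian matrices. Standard deviations are correct to within 16%, however close the state is to a bifurcation.

**The error does not vanish.** At zero frequency, $R(0)=g^2/{\rm Var}\,\xi$, which is close to $4/\pi$ for nearly Gaussian intervals. For Poisson neurons with dead time $R\equiv1$, in agreement with the exact case identified in [3]. For the neurons (1) with constant $I>u_{\rm r}$, however, $R\not\equiv1$. Otherwise (7) would give $|\omega\tilde P(\omega)|\to\Lambda$ as $\omega\to\infty$. This limit is in fact the hazard rate at reset, which is smaller than the weighted average $\Lambda$.

### Two examples delimit the bounds

**An increasing hazard rate is not enough.** After the refractory period, let the hazard rate be $\varepsilon$ for one time unit and $\varepsilon^{-3}$ thereafter. As $\varepsilon\to0$ we have $g\sim\varepsilon$ and ${\rm Var}\,\xi\sim\varepsilon/3$, so $R(0)\sim3\varepsilon$. At $\omega=\varepsilon^{-2}$ we have $1-|\tilde P|^2=O(\varepsilon)$ and $g\omega\to\infty$, so $R(\omega)\to\infty$. The same population thus shows arbitrarily large errors in both directions.

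**The constant 4/3 does not extend to Theorem 2.** Take two groups of neurons, each of weight $L+1/2$. The first fires at total rate $1$ on $(-L,0)$, both fire at rate $1/2$ on $(0,1)$, and the second fires at rate $1$ on $(1,1+L)$. This family is TP2. As $L\to\infty$, on $[0,1]^2$,

$$K\to\tfrac12(1-|t-t'|),\qquad K_0\to\tfrac12e^{-|t-t'|}.$$

For $\eta=\delta_0+\delta_1$ the variance ratio tends to $1+1/e>4/3$.

## Discussion

We have shown that, for large non-adapting integrate-and-fire populations driven above reset, the mesoscopic equation gets all Gaussian variances right up to absolute constants. Recurrent connections cannot increase the error beyond these constants, because they act on the true noise and on its substitute through the same linear map. In the stationary case, (7) gives a sharper error bar for each neuron model from its interval density alone.

### Theoretical aspects

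At $\omega=0$, the upper bound in Theorem 3 is Glasser's inequality $g^2\le\frac43{\rm Var}\,\xi$ [11]. The complementary bound $g^2\ge{\rm Var}\,\xi$ for log-concave densities is also known [12]. Theorem 3 extends Glasser's constant to all frequencies, where, as the first example shows, a shape assumption becomes necessary.

Theorem 2 does not refer to neurons. It says that a superposition of independent Brownian bridges, with time changes ordered by likelihood ratio, has a covariance comparable to that of one explicit Markov process. No Fourier transform is available in this generality. The proof instead subtracts a minorizing kernel from a positive operator, in the spirit of Nummelin splitting [13]. The Krein–Rutman theorem then reduces oscillating test functions to positive ones.

### Limitations and extensions

Apart from 4/3, we do not claim that the constants are optimal. The limit $N\to\infty$ is taken at fixed $T$, and the stationary statement concerns the linearized dynamics. Our results therefore do not bound the error for very small populations or for exponentially rare switches between attractors. They do not cover adaptation, random connectivity, or inhibition strong enough to push the drive below reset.

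## Methods

### Standard results

We use the following facts.

1. The composition of TP2 kernels is TP2 [14].
2. If an integral operator on $C[0,1]$ has a continuous nonnegative kernel and positive spectral radius, that radius is an eigenvalue with a nonnegative eigenfunction [15].
3. Consider square-integrable martingales whose jumps tend uniformly to zero and whose predictable covariations converge in probability to continuous deterministic functions. They converge in law to the Gaussian martingale with these covariations [16, Theorem 7.1.4].
4. Convolution preserves log-concavity. For a log-concave density, $S/P$ is nonincreasing and $F/P$ is nondecreasing on its support. A nonnegative variable $D$ with log-concave density has $\mathrm ED^2\le2(\mathrm ED)^2$ [14,17].

### Gaussian limit of the two models

Here we prove Theorem 1. Constants in this subsection may depend on the network and on $T$. We write $\|\cdot\|_t$ for the supremum over $[0,t]$ and over populations.

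**The mass determines the activity.** Let $n(t)=A((0,t])$, and define $n_N$ likewise. The drive is a bounded causal affine function of $n$, because

$$(\epsilon*A)(t)=\epsilon(t)+\int_{[0,t]}n(t-r)\,d\epsilon(r).$$

Put $s_+=s+t_{\rm ref}$, and let $\lambda_{\rm r}$ be the hazard rate at reset. The function $S(t|s)$ is Lipschitz in $s$. Its derivative vanishes for $s_+>t$ and otherwise equals

$$\partial_sS(t|s)=S(t|s)\Bigl[\lambda_{\rm r}+\frac{I(s_+)-u_{\rm r}}{\tau_{\rm m}\Delta_u}\int_{s_+}^t\lambda(r|s)e^{-(r-s_+)/\tau_{\rm m}}dr\Bigr].$$

Integration by parts writes the mass as $n+\Phi[n]$, where

$$\Phi[n](t)=S(t|0)-\int_0^t\partial_sS(t|s)\,n(s)\,ds .$$

In $\Phi$, both $n$ and the drive enter smoothly, causally, and only under time integrals. On bounded sets we therefore have

$$|\Phi[\hat n](t)-\Phi[n](t)|\le C\int_0^t\|\hat n-n\|_r\,dr,$$

$$\Phi[\hat n]-\Phi[n]=\mathcal D(\hat n-n)+O(\|\hat n-n\|_T^2),$$

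where $\mathcal D$ is a Volterra integral operator with bounded kernel.

Gronwall's inequality gives $\|n_N-n\|_t\le C\|\mathcal M_N-1\|_t$ as long as $\|n_N-n\|_t\le2$. For small $\delta$, this proviso is automatic when $\|\mathcal M_N-1\|_t\le2\delta$: apply the inequality at the first time that $|n_N-n|$ exceeds one. If this smallness holds up to $T$, then

$$n_N-n=(1+\mathcal D)^{-1}(\mathcal M_N-1)+O(\|\mathcal M_N-1\|_T^2). \tag{8}$$

The inverse is the identity plus a Volterra operator with bounded kernel.

Put $X_N^\alpha=\sqrt{N^\alpha}(\mathcal M_N^\alpha-1)$, and suppose that $\|X_N\|_T$ is bounded in probability. Then $n_N$, $I_N$, $\lambda_N$, $S_N$ and $\partial_sS_N$ converge uniformly in probability. Integrating $\psi^\alpha$ by parts and using (8) gives

$$Z_N=\sum_\alpha\int X_N^\alpha\,d\eta^\alpha+o_P(1), \tag{9}$$

with deterministic measures $\eta^\alpha$ that do not depend on the model. It remains to study $X_N$.

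**Mesoscopic mass.** Stop the process when some $|\mathcal M_N^\alpha-1|$ first exceeds $\delta$. Until then the number of spikes is finite, and $I_N$, $\lambda_N$, $\Lambda_N$ and $\bar A$ are bounded. Before $t_{\rm ref}$ we have $\bar A=0$. Afterwards the first term of (3) is at least $P_N(t|0)$, which is bounded away from zero. Hence $\bar A\ge0$ if $\delta$ is small.

Since $d\mathcal M_N=dn_N-\bigl(\int P_N\,A_N(ds)\bigr)dt$, it follows that

$$dX_N=-\Lambda_NX_N\,dt+dW_N,\qquad d\langle W_N\rangle=\bar A\,dt .$$

Here $W_N$ is the compensated spike count divided by $\sqrt{N^\alpha}$. Explicitly,

$$X_N(t)=W_N(t)-\int_0^t\Lambda_N(r)e^{-\int_r^t\Lambda_N}W_N(r)\,dr .$$

Thus $\sup|X_N|\le2\sup|W_N|$, which is bounded in probability by Doob's inequality. In particular, the probability of stopping before $T$ tends to zero, and (9) applies.

For $t>t_{\rm ref}$ we have $V(t)>0$, so $\Lambda_N(t)\to\Lambda(t)$ and $\bar A(t)\to A(t)$ in probability. Different populations have no common jumps. By fact 3, the $X_N^\alpha$ converge to independent solutions of $dX=-\Lambda X\,dt+\sqrt A\,dW$, with $W$ a Brownian motion.

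Differentiating (5) gives $V'=A-2\Lambda V$, which is also the equation for the variance of $X$. The covariance of $X$ is therefore $V(t)e^{-\int_t^{t'}\Lambda}=K_0(t,t')$.

**Microscopic mass.** Refractoriness gives $n_N\le T/t_{\rm ref}$, so $\lambda_N$ and $1/S_N$ are bounded. Enumerate the spikes $t_k$ of a population, including the initial ones. Let $a_k(t)=1$ until the neuron that fired at $t_k$ fires again, and $a_k(t)=0$ afterwards. The processes

$$U_k(t)=1-\frac{a_k(t)}{S_N(t|t_k)}$$

are bounded orthogonal martingales that vanish up to time $t_k$. They satisfy $d\langle U_k\rangle=\lambda_Na_kS_N^{-2}dt$. Each neuron has exactly one last spike, so $\sum_{t_k\le t}a_k(t)=N^\alpha$. Therefore

$$X_N(t)=\frac1{\sqrt{N^\alpha}}\sum_kS_N(t|t_k)U_k(t)=\Xi(t,T)-\int_0^T\partial_sS_N(t|s)\,\Xi(t,s)\,ds, \tag{10}$$

where $\Xi(t,s)=(N^\alpha)^{-1/2}\sum_{t_k\le s}U_k(t)$.

For each $s$, the process $\Xi(\cdot,s)$ is a martingale, and $\mathrm E\sup_t\Xi(t,s)^2\le C$ uniformly in $s$. Hence $\|X_N\|_T$ is bounded in probability, and (9) applies. We may then replace $\partial_sS_N$ by $\partial_sS$ in (10). With $H(r,s)=\int_{[r,T]}S(t|s)\eta(dt)$, this gives

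$$\int X_N\,d\eta=\frac1{\sqrt{N^\alpha}}\sum_k\int_0^TH(r,t_k)\,dU_k(r)+o_P(1).$$

The predictable variation of this martingale is

$$\frac1{N^\alpha}\sum_k\int_0^TH(r,t_k)^2\,\frac{\lambda_N(r|t_k)}{S_N(r|t_k)}\,(1-U_k(r))\,dr .$$

There are $O(N)$ spikes, so replacing $\lambda_N/S_N$ by $\lambda/S$ costs $o_P(1)$. The terms containing $U_k$ then have mean square $O(1/N)$, by orthogonality. The rest converges to

$$\iint H(r,s)^2\frac{\lambda(r|s)}{S(r|s)}\,dr\,A(ds)=\iint K\,d\eta\,d\eta,$$

because $\int_0^t(\lambda/S)\,dr=F/S$. The same convergence holds with any upper limit in place of $T$. Fact 3 and (9) complete the proof of Theorem 1. ∎

### Total positivity of integrate-and-fire neurons

Let $I\ge u_{\rm r}$ and $s<s'$. For $t\ge s'_+$,

$$u(t,s)-u(t,s')=\bigl(u(s'_+,s)-u_{\rm r}\bigr)e^{-(t-s'_+)/\tau_{\rm m}}$$

is nonnegative and nonincreasing. Hence $\lambda(t|s')/\lambda(t|s)$ is nondecreasing and at most one for $t\ge s_+$. It follows that $S(t|s')/S(t|s)$ is nondecreasing, and so is the product $P(t|s')/P(t|s)$. This product is at most $S(T|s')/S(T|s)$.

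Extend each $P(\cdot|s)$ to a probability density by giving it the constant value $S(T|s)$ on $(T,T+1]$. The extended family is TP2. Apply Theorem 2 with $\pi=A(ds)$ on $[0,T]$. By (4), its kernels on $[0,T]^2$ are those of Theorem 1, and the Corollary follows. ∎

### Comparison of the covariance kernels

Here we prove Theorem 2.

**Reduction to smooth densities.** Both kernels scale linearly when $\pi$ is multiplied by a constant, so let $\pi$ have total mass one. Use $x=\int^tA\in[0,1]$ as the time variable. This preserves TP2 and the form of (5) and (6), and it makes $\int P_s(x)\pi(ds)=1$.

Next replace $P_s$ by its Bernstein–Durrmeyer polynomial

$$(j+1)\sum_{i=0}^jp_{ji}(x)\int_0^1p_{ji}P_s,\qquad p_{ji}(x)=\binom ji x^i(1-x)^{j-i}.$$

This operation preserves integrals, constants and TP2, and it converges to $P_s$ in $L^1$ as $j\to\infty$ [18]. Hence $K$ converges uniformly, and $K_0$ converges boundedly and pointwise. Across a zero of $V$, the latter follows from Fatou's lemma and $|V'|\le1$.

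We may therefore assume that the $P_s$ are strictly positive polynomials with bounded degrees and coefficients. Both kernels are then continuous, as shown below for $K_0$. It suffices to test them on continuous functions $f$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2[0,1]$.

**Consequences of total positivity.** The kernel

$$k(x,y)=\int P_s(x)P_s(y)\pi(ds)$$

is positive, symmetric and TP2, and its rows integrate to one. Define

$$G(x,y)=\int_y^1k(x,z)dz,\qquad \rho(x)=G(x,x),\qquad \ell=1-\rho,$$

$$\kappa(x)=k(x,x),\qquad m(x)=\partial_1G(x,x).$$

Then

$$K(x,y)=\int_0^xG(z,y)dz-(x-y)_+,\qquad V'=\rho-\ell,\qquad \rho'=m-\kappa. \tag{11}$$

By fact 1, $G$ is TP2. That is, $G(x,y')/G(x,y)$ is nondecreasing in $x$ for $y\le y'$. Taking $y=0$ shows that $m\ge0$. For $0<x\le y<1$ we obtain

$$\frac{K(x,y)}{V(x)}\le\frac{G(x,y)}{\rho(x)},\qquad \frac{\partial_1G(x,y)}{G(x,y)}\ge\frac{m(x)}{\rho(x)}. \tag{12}$$

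The first inequality follows by integrating $G(z,y)\le G(z,x)G(x,y)/\rho(x)$ over $z\le x$. The second is the differential form of the monotonicity. Together they give

$$B(x,y):=\partial_1G(x,y)-\frac{m(x)}{V(x)}K(x,y)\ge0. \tag{13}$$

The reflection $(x,y)\mapsto(1-x,1-y)$ extends (13) to $x\ge y$. Finally, integrating $k(x,x)k(z,z')\le k(z,x)k(x,z')$ over $z<x<z'$ gives

$$\kappa V\le\ell\rho. \tag{14}$$

**The mesoscopic kernel is a Green's function.** Put

$$q_1=\frac mV,\qquad q=q_1+\frac{\ell\rho-\kappa V}{V^2}.$$

By (14), $0\le q_1\le q$. At both endpoints, $V$ has a simple zero, $m$ vanishes, and $\ell\rho-\kappa V$ vanishes to second order. Thus $q_1$, $q$ and $B$ are continuous up to the boundary.

Let $\phi_\pm=\sqrt V\exp(\pm\frac12\int_{1/2}^xdz/V)$. Then $\phi_+'=\rho\phi_+/V$ and $\phi_-'=-\ell\phi_-/V$. By (11), both functions solve $\phi''=q\phi$. Their Wronskian is one, and $\phi_+(0)=\phi_-(1)=0$. Since $K_0(x,y)=\phi_+(x)\phi_-(y)$ for $x\le y$, the kernel $K_0$ is the Dirichlet Green's function of $-\partial^2+q$. In particular,

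$$\langle f,K_0f\rangle=\sup_{h\in H_0^1}\int\bigl(2fh-h'^2-qh^2\bigr). \tag{15}$$

For $x<y$, (12) gives $\partial_x\log K\ge\rho/V=\partial_x\log K_0$. The kernels agree on the diagonal, so $0\le K\le K_0$ pointwise.

**Lower bound.** For any $\varphi\in C^1$, Hoeffding's covariance formula gives

$$\langle\varphi',K\varphi'\rangle=\int{\rm Var}_{P_s}(\varphi)\,\pi(ds)\le\int\varphi^2 .$$

Let $h=K_0f$, so that $f=-h''+qh$. The last inequality gives $\langle h'',Kh''\rangle\le\int h'^2$. The pointwise bound and (15) give

$$\langle qh,Kqh\rangle\le\langle q|h|,K_0\,q|h|\rangle\le\int qh^2 .$$

Since $K$ is positive semidefinite,

$$\langle f,Kf\rangle\le2\int(h'^2+qh^2)=2\langle f,K_0f\rangle .$$

**An estimate for positive test functions.** Let $f\ge0$ be continuous, and put $h=Kf$ and $\mathcal E=\langle f,Kf\rangle$. We claim that

$$\mathcal E\le8\int\bigl(h'^2+q_1h^2\bigr). \tag{16}$$

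The function $h$ is $C^2$ and vanishes at the endpoints, so $Y=h/V$ belongs to $C^1[0,1]$. Write $Y=e_++e_-$, where

$$e_+(x)=\frac1{V(x)}\int_x^1K(x,y)f(y)dy,\qquad e_-(x)=\frac1{V(x)}\int_0^xK(x,y)f(y)dy .$$

Both are nonnegative, and they are bounded because $K(x,y)\le V(x)$. All boundary terms below vanish.

*First step.* Put $d_s(x)=S_s(x)^{-1}\int_x^1S_sf$. Since $(F_s/S_s)'=P_s/S_s^2$, integration by parts gives the variance identity of Efron and Johnstone [19],

$$\mathcal E=2\iint fF_sS_sd_s\,dx\,\pi(ds)=\iint P_sd_s^2\,dx\,\pi(ds).$$

Also $(Ve_+)'=\int P_sS_sd_s\,\pi(ds)-Vf$. Therefore

$$\mathcal E=2\int fVe_+=2\iint e_+P_sS_sd_s\,\pi(ds)\,dx-\int V'e_+^2 .$$

Now use $2e_+S_sd_s\le\frac12d_s^2+2S_s^2e_+^2$ and $V'=\int P_s(S_s-F_s)\pi(ds)$. With

$$b(x)=\int P_sF_sS_s\,\pi(ds)\le\tfrac14,$$

we obtain $\mathcal E\le2\int(1-2b)e_+^2$. By reflection, the same holds for $e_-$. Averaging the two bounds and using $e_\pm\ge0$ gives

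$$\mathcal E\le\int(1-2b)Y^2. \tag{17}$$

*Second step.* Define $w\in[-1,1]$ by $Vw=\int F_sS_s(S_s-F_s)\pi(ds)$. Then $(Vw)'=1-6b$. Two applications of the Cauchy–Schwarz inequality, with $4FS=1-(S-F)^2$, give

$$b^2\le\kappa\int F_s^2S_s^2\,\pi(ds)=\frac\kappa4\Bigl(V-\int F_sS_s(S_s-F_s)^2\pi(ds)\Bigr)\le\frac{\kappa V}4(1-w^2).$$

Hence $10b\le1-w^2+\frac{25}4\kappa V$. Subtract $2\int(VwY^2)'=0$ from the right side of (17), and use $4|wVYY'|\le w^2Y^2+4V^2Y'^2$. The result is

$$\mathcal E\le\int\bigl[(10b-1)Y^2-4wVYY'\bigr]\le\int\Bigl[\tfrac{25}4\kappa VY^2+4V^2Y'^2\Bigr]. \tag{18}$$

*Third step.* Integration by parts gives $\int h'^2=\int(V^2Y'^2-VV''Y^2)$, and $V''=2(m-\kappa)$ by (11). Thus

$$\int(h'^2+q_1h^2)=\int\Bigl[\tfrac12h'^2+\tfrac12V^2Y'^2+\kappa VY^2\Bigr].$$

Comparison with (18) proves (16).

**Upper bound for all test functions.** By (11) and (13),

$$(-\partial^2+q_1)K=1-B. \tag{19}$$

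Let $\theta$ be the spectral radius of $B$ on $C[0,1]$. If $\theta>0$, fact 2 provides a nonzero $f\ge0$ with $Bf=\theta f$. For this $f$, multiplying (19) by $h=Kf$ gives

$$\int(h'^2+q_1h^2)=(1-\theta)\mathcal E,\qquad \mathcal E>0 .$$

By (16), $\theta\le7/8$. This bound is trivial if $\theta=0$.

Let $K_1$ be the Dirichlet Green's operator of $-\partial^2+q_1$. By (19), $K_1B=K_1-K$ is symmetric. So $B$ is symmetric for the inner product $(f,f')_1=\langle f,K_1f'\rangle$. Take any continuous $f$, of either sign, with $(f,f)_1=1$. Repeated use of the Cauchy–Schwarz inequality, as in [20], gives

$$|(f,Bf)_1|\le\bigl(f,B^{2^j}f\bigr)_1^{2^{-j}}\le\bigl(C_f\|B^{2^j}\|\bigr)^{2^{-j}}\longrightarrow\theta .$$

Therefore $K\succeq(1-\theta)K_1\succeq K_1/8$. Since $q_1\le q$, the variational formula (15) gives $K_1\succeq K_0$. This completes the proof of Theorem 2. ∎

### Stationary spectra

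In a stationary state, $K$ depends only on the time lag, and $-K''=A_0(\delta-p)$, where $p$ is the density of $\xi-\xi'$. Also $K_0(\tau)=\frac12A_0g\,e^{-|\tau|/g}$. This gives (7). We now prove Theorem 3.

**A moment inequality.** Regard $\chi=FS/P$ as a continuous function of the quantile $z=F\in(0,1)$. Its mean is $\int_0^1\chi\,dz=g/2$. By fact 4, $\chi/z$ is nonincreasing and $\chi/(1-z)$ is nondecreasing. We show that

$$\int\frac{F^2S^2}P\,dt=\int_0^1\chi^2dz\le\frac{g^2}3. \tag{20}$$

For concave $\chi$ this is Favard's inequality [21], but $\chi$ need not be concave.

For each $z$, the graph of $\chi$ lies above the tent with vertices $(0,0)$, $(z,\chi(z))$ and $(1,0)$. Hence $\chi\le g$. Let $0<y\le g$, and let $(z_1,z_2)$ be a component of $\{\chi<y\}$. The mean of $\chi$ on this component is at least $y/2$:

- If $z_2<1$, then $\chi(z)\ge yz/z_2$ on the component.
- If $z_1>0$, then $\chi(z)\ge y(1-z)/(1-z_1)$ on the component.
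- Otherwise the component is $(0,1)$, and the mean is $g/2$.

Thus $\int_{\{\chi<y\}}(2\chi-y)\,dz\ge0$. Integrating over $0<y<g$ gives $g^2/2-\frac32\int\chi^2\ge0$, which is (20).

**Upper bound.** Let $\tilde P=\mathrm Ee^{i\omega\xi}$ and $\zeta(t)=e^{-i\omega t}F(t)S(t)$. Integration by parts gives

$$\int(e^{i\omega t}-\tilde P)\,\zeta'(t)\,dt=-i\omega g/2 .$$

Moreover, $|\zeta'|^2=\omega^2F^2S^2+P^2(S-F)^2$ and $\int P(S-F)^2=1/3$. The Cauchy–Schwarz inequality with weight $P$, together with (20), yields

$$\frac{g^2\omega^2}4\le(1-|\tilde P|^2)\,\frac{1+g^2\omega^2}3 .$$

This is $R\le4/3$. For intervals uniform on a segment of unit length, $g=1/3$ and ${\rm Var}\,\xi=1/12$, so $R(0)=4/3$.

**Lower bound.** The variable $D=|\xi-\xi'|$ has mean $g$ and a nonincreasing log-concave density. Put $y=g|\omega|$. We bound $1-|\tilde P|^2=\mathrm E(1-\cos\omega D)$ in three ways. It is at most $1$. By fact 4 it is at most $y^2$. Finally, $D$ is a mixture of uniform laws on $[0,L]$ with $\mathrm EL=2g$, and $1-\sin x/x\le x/\pi$ for $x>0$, so it is at most $2y/\pi$. Therefore

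$$R\ge\frac{y^2}{(1+y^2)\min(y^2,\,2y/\pi,\,1)}\ge\frac{\pi^2}{\pi^2+4}.$$

The middle expression takes its minimum at $y=2/\pi$ and at $y=\pi/2$. Both bounds extend to $\omega=0$ by continuity. ∎
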